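# Optimal Rates for Learning Networked Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a clustered networked exponential family can be learnt from partially observed nodes. The answer depends on one number $s$ that combines the compatibility constants, the spectral gap of the clusters and the training set size. We find the worst-case total variation error of network Lasso and, outside a bounded window of $s$, the minimax error over all estimators, both up to constants. In dimension $d$ the two can differ by a factor $\sqrt d$, however network Lasso is tuned. The minimax rate is attained by a constrained maximum likelihood estimator, whose analysis rests on counting partitions with random spanning forests. We also show that $s=1$ is a sharp threshold for learning without node-wise bounds on the Fisher information.

## 1 Introduction

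Patient records, documents and sensor readings often come with a graph that indicates which data points are alike. A networked exponential family [1] assigns a parameter vector to each node of this graph and lets well-connected nodes share their parameters. The network Lasso (nLasso) [2] estimates these vectors from a training set by penalizing their total variation (TV).

The main theorem of Jung [1] bounds the TV of the nLasso error under a spectral gap, a compatibility condition and two-sided bounds on the Fisher information. It leaves open whether the rate is optimal and whether another estimator can do better. Its Fisher information bounds also exclude logistic regression, and linear regression with more than one feature.

Closest to our setting, besides [1], is the work of Jung and Vesselinova [3] on scalar Gaussian labels. Hütter and Rigollet [4] bound the squared error for fully observed scalar signals, and their approach has been extended to vector-valued M-estimation [5]. Oracle inequalities are also known for networked bandits [6] and for scalar exponential families on lattices [7]. Fan and Guan [8] show that $\ell_0$ penalties can outperform TV penalties in squared error for fully observed scalar signals. To our knowledge, the optimal error under the assumptions of [1] has not been determined, either for nLasso or for general estimators.

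Sufficient conditions for nLasso to pool each cluster exactly appear in [9]–[11]. We use their device of solving the problem with contracted clusters and then certifying the solution on the whole graph.

**Contribution.** We prove the following results.

- A tail bound for nLasso that improves the rate of [1], holds for every compatibility constant $L>1$ and does not involve the size of the graph (Theorem 1).
- A smaller error bound for a likelihood estimator, in which the cost of not knowing the clusters is independent of the dimension (Theorem 2).
- Lower bounds matching both results, which show that nLasso is not minimax optimal (Theorem 3).
- A guarantee for arbitrary exponential families above a sample size threshold whose leading constant is sharp (Theorem 4).

**Outline.** Sections 2–4 describe the model, some examples and nLasso. Section 5 states and discusses the results. Section 7 contains the proofs.

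**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the standard basis vectors and $x_+=\max\{x,0\}$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $L$.

## 2 Networked Exponential Families

Let $\mathcal G=(\mathcal V,\mathcal E,A)$ be a known finite undirected graph with positive edge weights. A signal $z$ assigns a vector $z_i\in\mathbb R^d$ to each node. For $\mathcal S\subseteq\mathcal E$, put
$$\|z\|_{\mathcal S}=\sum_{\{i,j\}\in\mathcal S}A_{ij}\|z_i-z_j\|,\qquad \|z\|_{\rm TV}=\|z\|_{\mathcal E}.$$
Data are observed on a training set $\mathcal M\subseteq\mathcal V$ of size $M$. The following quantities involve training nodes only:
$$\langle u,z\rangle=\sum_{i\in\mathcal M}u_i^Tz_i,\quad \|z\|_2=\sqrt{\langle z,z\rangle},\quad \|z\|_1=\sum_{i\in\mathcal M}\|z_i\|,\quad \|z\|_{\mathcal M}=\frac{\|z\|_2}{\sqrt M}.$$

The sufficient statistics $\mathbf t_i\in\mathbb R^d$, $i\in\mathcal M$, are independent. Each has density $\exp(\bar w_i^T\mathbf t_i-\Phi_i(\bar w_i))$ with respect to a base measure that may depend on $i$. The signal $\bar w$ is unknown. The Fisher information matrix (FIM) is $F_i=\nabla^2\Phi_i$. The noise $\varepsilon_i=\mathbf t_i-\nabla\Phi_i(\bar w_i)$ satisfies
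$$\log \mathrm E\,e^{u^T\varepsilon_i}=\Phi_i(\bar w_i+u)-\Phi_i(\bar w_i)-u^T\nabla\Phi_i(\bar w_i).\tag{1}$$

## 3 Some Examples

The *Gaussian location model* has $\mathbf t_i\sim\mathcal N(\mu\bar w_i,\mu I)$ and $F_i=\mu I$.

*Networked linear regression* with features $x_i$ and unit noise variance has $F_i=x_ix_i^T$, which is singular for $d\ge2$.

*Networked logistic regression* has $F_i(w)=\sigma'(w^Tx_i)x_ix_i^T$, where $\sigma$ is the logistic function. This matrix also tends to zero as $|w^Tx_i|$ grows.

## 4 Network Lasso

For $\lambda>0$, an nLasso solution is any
$$\hat w\in\arg\min_w\ \widehat E(w)+\lambda\|w\|_{\rm TV},\qquad \widehat E(w)=\frac1M\sum_{i\in\mathcal M}\big(\Phi_i(w_i)-w_i^T\mathbf t_i\big).\tag{2}$$
A message passing method for this convex problem is given in [1].

## 5 Analysis of the Estimation Error

For a partition $\mathcal P$ of $\mathcal V$, let $\partial=\partial\mathcal P$ be the set of edges between clusters and $\mathcal I=\mathcal E\setminus\partial$ the set of interior edges. A signal is *clustered* if it is constant on each cluster.

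**Assumption 1.** The signal $\bar w$ is clustered for a partition $\mathcal P$ with at most $k$ clusters. Each cluster with more than one node induces a subgraph whose Laplacian has second smallest eigenvalue at least $\rho>0$.

**Assumption 2.** We have $\mu I\preceq F_i(w)\preceq UI$ for all $w\in\mathbb R^d$ and $i\in\mathcal M$, where $\mu>0$.

**Assumption 3.** There are $K>0$ and $L>1$ such that every signal $z$ satisfies
$$L\|z\|_\partial\le K\|z\|_{\mathcal M}+\|z\|_{\mathcal I}.\tag{3}$$

We call a partition *admissible* if it meets the conditions in Assumptions 1 and 3 with the given $k,\rho,K,L$. Define
$$\kappa=\frac K{L-1},\qquad g=\frac KL,\qquad s=\frac{\kappa^2}{\rho^2M},\qquad H(x)=x\log\Big(2+\frac Mx\Big),\quad H(0)=0.$$
The function $H$ is increasing.

The bound stated in [1] assumes $\mu=L>3$, $1<K<L-2$ and $\kappa_J=(K+3)/(L-3)>1$. Note that $\kappa_J>\kappa$. The bound reads
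$$\mathrm P\{\|\hat w-\bar w\|_{\rm TV}\ge\eta\}\le 2k\max_{\mathcal C\in\mathcal P}\exp\Big(-\frac{|\mathcal C|\eta^2}{200dU\kappa_J^2}\Big)+2|\mathcal E|\exp\Big(-\frac{M\rho^2\eta^2}{1600dU\|A\|_\infty^2\kappa_J^4}\Big).\tag{4}$$

Two points in that statement need correcting.

First, [1] writes (3) only for clustered $z$, but its proof applies (3) to the error, which need not be clustered. We require (3) for all $z$, as in [3]. The restricted version permits an unobserved node tied equally to two clusters, and then no estimator has bounded error.

Second, $|\mathcal C|$ in (4) must count training nodes. Otherwise, adding unobserved nodes to two cliques joined by a light edge sends the right side to zero with $M$ fixed.

### 5.1 The Error of nLasso

**Theorem 1.** *Let Assumptions 1–3 hold, and let*
$$\eta\ge\frac{63\kappa}{\mu}\sqrt{\frac{U\,(dk+ds+H(s))}{M}},\qquad\lambda=\frac{4\mu\eta}{9\kappa g}.$$
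*Then any solution of (2) satisfies*
$$\mathrm P\{\|\hat w-\bar w\|_{\rm TV}\ge\eta\}\le2\exp\Big(-\frac{M\mu^2\eta^2}{2600\,U\kappa^2}\Big).$$

Unlike (4), this exponent involves neither $d$ nor $\rho$. To compare sample sizes, fix $\mu$ and $U$ and ask for failure probability $2e^{-t}$. Since $H(s)\le s\log(3M)+1$, it suffices that $M$ exceed a constant multiple of
$$\frac{\kappa^2(dk+t)}{\eta^2}+\frac{\kappa^2\sqrt{d+\log M}}{\rho\eta}.$$
The second term of (4) alone requires $M$ of order $\kappa_J^4d\|A\|_\infty^2(t+\log|\mathcal E|)/(\rho\eta)^2$.

The improved dependence on $\rho\eta$ is in line with the scalar bounds of [3], [4]. Theorem 3 shows that the full dependence on $d$, $k$ and $s$, including the logarithm, is exact.

### 5.2 The Minimax Rate

Let $\hat w^{\rm ML}$ minimize $\widehat E$ over all signals that are clustered for some admissible partition. This estimator uses $k,\rho,K,L$ but not $\mathcal P$.

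**Theorem 2.** *Under Assumptions 1–3, for every $t>0$, with probability at least $1-e^{-t}$,*
$$\|\hat w^{\rm ML}-\bar w\|_{\rm TV}\le8\kappa\sqrt{\frac{\tfrac12dk\log(4U/\mu)+9H(\lfloor64s\rfloor)+t}{\mu M}}.$$

The term $ds$ has disappeared, and $U$ enters only through a logarithm.

**Theorem 3.** *For each $L>1$ there is $c\in(0,1)$ with the following property. Consider the Gaussian location model with any $d\ge1$, $k\ge2$, $M\ge8k$, $t\ge2$, and any $K,\rho$ for which $s\le M$.*

*(a) There are a graph and a training set of size $M$ such that, for every estimator $\hat w$, some $\bar w$ obeying Assumptions 1 and 3 has*
$$\mathrm P\Big\{\|\hat w-\bar w\|_{\rm TV}\ge c\kappa\sqrt{\frac{dk+H(\lfloor cs\rfloor)+t}{\mu M}}\Big\}>e^{-t}.$$

*(b) If $\hat w$ must solve (2), with $\lambda>0$ chosen from the data in any way, then (a) holds with $ds+H(s)$ in place of $H(\lfloor cs\rfloor)$.*

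For fixed $L$ and $U/\mu$, the worst-case error at confidence $1-e^{-t}$ is therefore of order $\kappa\sqrt{(Q+t)/(\mu M)}$, with $Q$ as follows.

| Estimator | Range | $Q$ |
|---|---|---|
| optimally tuned nLasso | $s\le M$ | $dk+ds+s\log(2+M/s)$ |
| best possible | $s<1/64$ | $dk$ |
| best possible | $1/c\le s\le M$ | $dk+s\log(2+M/s)$ |

For example, take $k=2$, $\kappa=\mu=1$, and let $d$ and $s$ be of order $\sqrt M$. The worst-case nLasso error then stays bounded away from zero, whereas the minimax error is of order $M^{-1/4}\sqrt{\log M}$.

In the window $1/64\le s<1/c$, the optimal $Q$ gains a term of order $\log M$, and we do not locate this transition more precisely. For $s>M$, the lower bound at $s=M$ still applies, so the worst-case error is no longer small compared with $\kappa/\sqrt\mu$.

### 5.3 Arbitrary Exponential Families

We now replace Assumption 2 by a local condition on cluster averages.

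**Assumption 4.** Each cluster has at least $n_0\ge2$ nodes and at least $M_0\ge1$ training nodes. There is $r>0$ such that, for $\|u\|\le r$ and $i\in\mathcal M$, the point $\bar w_i+u$ is interior to the domain of $\Phi_i$. For these $u$, the average of $F_i(\bar w_i+u)$ over the training nodes of each cluster lies between $\mu I$ and $UI$, where $\mu>0$.

By continuity, such $r,\mu,U$ exist whenever the true parameters are interior and each cluster has a nonsingular total FIM. Put
$$\Gamma=\max_{i\in\mathcal M}\sup_{\|u\|\le r}\|\mathbf t_i-\nabla\Phi_i(\bar w_i+u)\|,\qquad\gamma=1-\sqrt{\frac{s\,n_0}{n_0-1}}.$$

**Theorem 4.** *(a) Let Assumptions 1, 3 and 4 hold with $\gamma>0$. Take $0<\eta\le gr\sqrt{M_0/M}$ and $\lambda=\mu\eta/(4g^2)$. Except with probability at most*
$$5^{dk}\exp\Big(-\frac{M\mu^2\eta^2}{128Ug^2}\Big)+\mathrm P\Big\{\Gamma\ge\frac{\gamma\mu\rho M\eta}{8\kappa g}\Big\},$$
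*problem (2) has a unique solution, this solution is clustered, and $\|\hat w-\bar w\|_{\rm TV}<\eta$.*

*(b) Let $d\ge2$, $M\ge8d$ and $\sqrt s\ge1+4L/((L-1)\sqrt M)$. There is a networked linear regression model such that, for every estimator and every $\eta$, some $\bar w$ obeying Assumptions 1, 3 and 4 has $\mathrm P\{\|\hat w-\bar w\|_{\rm TV}\ge\eta\}\ge1/2$. The constants in the assumptions and the law of $\Gamma$ do not depend on $\eta$.*

For large clusters the threshold is thus $s=1$, that is,
$$M=\frac{K^2}{(L-1)^2\rho^2}.$$
In logistic regression with $\|x_i\|\le X$, one can take $r=1/X$, since the FIM changes by at most a factor $e$ on that ball. Moreover $\Gamma\le X$ surely, so the second probability in (a) vanishes once $\eta>8gX\sqrt s/(\gamma\mu\sqrt M)$.

## 6 Conclusion

For large $s$, the optimal cost of not knowing the clusters is $s\log(2+M/s)$ degrees of freedom, and nLasso pays a further $ds$. For $s<1$ and large clusters, nLasso needs no node-wise curvature.

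The lower bounds are worst-case over graphs, and their constants depend on $L$. We know no efficient algorithm for $\hat w^{\rm ML}$. Whether the minimax rate can be attained in polynomial time for large $d$ remains open.

## References

[1] A. Jung. Learning networked exponential families with network Lasso. arXiv:1905.09056, 2019.

[2] D. Hallac, J. Leskovec, S. Boyd. Network lasso: Clustering and optimization in large graphs. *KDD*, 2015.

[3] A. Jung, N. Vesselinova. Analysis of network Lasso for semi-supervised regression. *AISTATS*, 2019.

[4] J.-C. Hütter, P. Rigollet. Optimal rates for total variation denoising. *COLT*, 2016.

[5] H. Wang, X. Zhao, W. Lin. Heterogeneous federated learning on a graph. arXiv:2209.08737, 2022.

[6] S. Dhouib, S. Bilaj, B. Nourani-Koliji, S. Maghsudi. Cluster agnostic network Lasso bandits. *TMLR*, 2025.

[7] V. Sadhanala, R. Bassett, J. Sharpnack, D. J. McDonald. Exponential family trend filtering on lattices. arXiv:2209.09175, 2022.

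[8] Z. Fan, L. Guan. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Ann. Statist.*, 2018.

[9] D. Sun, K.-C. Toh, Y. Yuan. Convex clustering: Model, theoretical guarantee and efficient algorithm. *JMLR*, 2021.

[10] S. Yagishita, J. Gotoh. Pursuit of the cluster structure of network Lasso: Recovery condition and non-convex extension. arXiv:2012.07491, 2020.

[11] Y. SarcheshmehPour, Y. Tian, L. Zhang, A. Jung. Clustered federated learning via generalized total variation minimization. arXiv:2105.12769, 2021.

[12] D. R. Karger, C. Stein. A new approach to the minimum cut problem. *J. ACM*, 1996.

[13] D. B. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.

[14] P. C. Bellec, G. Lecué, A. B. Tsybakov. Slope meets Lasso: Improved oracle bounds and optimality. *Ann. Statist.*, 2018.

[15] T. Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.

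## 7 Proofs

Section 7.1 collects the tools. The main new one is the partition count in Lemma 9.

### 7.1 Helper Results

Let $\Pi z$ be the clustered signal whose value on each cluster is the mean of $z$ over its training nodes, or zero if there are none. On $\mathcal M$, the map $\Pi$ is an orthogonal projection of rank at most $dk$.

For a subset $S$ of a cluster $\mathcal C$, the Rayleigh quotient of its centred indicator gives
$$\sum_{i\in S,\ j\in\mathcal C\setminus S}A_{ij}\ge\rho\,\frac{|S|\,|\mathcal C\setminus S|}{|\mathcal C|}.\tag{5}$$

**Lemma 5.** *Every signal satisfies $\|z-\Pi z\|_1\le2\|z\|_{\mathcal I}/\rho$. If all clusters have at least $n_0\ge2$ nodes, then also $\|z-\Pi z\|_2\le\sqrt{n_0/(n_0-1)}\,\|z\|_{\mathcal I}/\rho$.*

*Proof.* Only clusters with $m\ge2$ training nodes contribute. Take one with $n$ nodes, and let $V$ be the variation of $z$ on its interior edges. With $i,j$ ranging over its training nodes, we claim that
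$$\frac1m\sum_{i<j}\|z_i-z_j\|\le\frac V\rho,\qquad\|z_i-z_j\|\le\frac n{n-1}\frac V\rho.$$
For indicator signals, both bounds follow from (5), because $ab/(a+b)$ increases in $a$ and in $b$. Integration over level sets extends them to scalar signals. Averaging over projections onto a uniform random direction extends them to vector signals.

Now use
$$\sum_i\|(z-\Pi z)_i\|\le\frac2m\sum_{i<j}\|z_i-z_j\|,\qquad\sum_i\|(z-\Pi z)_i\|^2=\frac1m\sum_{i<j}\|z_i-z_j\|^2,$$
and sum over clusters. ∎

**Lemma 6.** *If a random vector $X\in\mathbb R^n$ satisfies $\mathrm Ee^{u^TX}\le e^{U\|u\|^2/2}$ for all $u$, then $\mathrm P\{\|X\|^2>U(2n+4t)\}\le e^{-t}$.*

*Proof.* Averaging over $u\sim\mathcal N(0,I/(2U))$ gives $\mathrm Ee^{\|X\|^2/(4U)}\le2^{n/2}$. Apply Markov's inequality. ∎

For two admissible partitions $\mathcal P$ and $\mathcal P'$, a *cell* is a nonempty intersection $\mathcal C\cap\mathcal C'$ of their clusters. A cell is *good* if it contains more than half of the nodes of $\mathcal C$ and more than half of those of $\mathcal C'$. Otherwise it is *bad*.

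**Lemma 7.** *If $z$ is constant on every cell, then $\|z\|_{\rm TV}\le2\kappa\|z\|_{\mathcal M}$.*

*Proof.* The signal varies only across $\partial\mathcal P\cup\partial\mathcal P'$. Hence (3) gives
$$L\|z\|_{\partial\mathcal P}\le K\|z\|_{\mathcal M}+\|z\|_{\partial\mathcal P'},$$
and likewise with the partitions exchanged. Add the two inequalities and use $\|z\|_{\rm TV}\le\|z\|_{\partial\mathcal P}+\|z\|_{\partial\mathcal P'}$. ∎

**Lemma 8.** *Let $B$ be the union of the bad cells. Let $W$ be the sum, over bad cells, of the weight of the edges leaving the cell. Then $|B|\le64s$ and $W\le32\rho s$.*

*Proof.* A bad cell contains at most half of one of its two clusters, so (5) gives $W\ge\rho|B|/2$.

Let $z$ be zero on good cells and $\pm e_1$ on each bad cell, with independent uniform signs. Every edge leaving a bad cell has $\mathrm E\|z_i-z_j\|=1$ and is counted at most twice in $W$. By Lemma 7,
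$$\rho|B|/2\le W\le2\,\mathrm E\|z\|_{\rm TV}\le4\kappa\sqrt{|B|/M}=4\rho\sqrt{s|B|}.$$
Both claims follow. ∎

The *trace* of a partition is the partition it induces on $\mathcal M$. Counting traces directly from Lemma 8 would cost a term of order $s\log k$ in the exponent. We avoid it by a randomized procedure that outputs each trace with sufficiently large probability. This follows the idea of Karger's cut counting [12]. Random spanning trees were used to count partitions in [8].

We need two classical facts. Let a set $R\subseteq\mathcal V$ meet every connected component. Consider spanning forests with exactly one node of $R$ in each tree, weighted by the product of their edge weights.

- By the matrix-tree theorem, their total weight is the determinant of the Laplacian with the rows and columns of $R$ deleted.
- Wilson's algorithm [13] samples such a forest with probability proportional to its weight. It starts with the forest $R$ and processes the nodes in any order. From each node it runs the weighted random walk until it hits the current forest, and adds the loop erasure of that walk.

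**Lemma 9.** *The number $N$ of traces of admissible partitions satisfies $\log N\le9H(\lfloor64s\rfloor)$.*

*Proof.* Fix an admissible $\mathcal P$ and put $b=\lfloor64s\rfloor$. If $b=0$, all cells are good by Lemma 8, so $\mathcal P$ is the only admissible partition. Assume $b\ge1$.

For each trace, choose an admissible $\mathcal P'$ inducing it, and let $B$ be its bad set relative to $\mathcal P$. Give each node one of three types:

- nodes outside $B$ are *good*;
- one chosen node in each cluster of $\mathcal P'$ contained in $B$ is a *root*;
- the remaining nodes of $B$ are *free*.

Let $R$ consist of the good nodes and the roots. It meets every cluster of $\mathcal P'$. A cluster of either partition contains at most one good cell. Hence two distinct nodes of $R$ share a cluster of $\mathcal P'$ exactly when both are good and share a cluster of $\mathcal P$.

*Step 1: the random forest rooted at $R$ avoids $\partial\mathcal P'$ with probability at least $e^{-64s}$.*

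Let $\Lambda_0$ and $\Lambda_1$ be the Laplacians of the interior edges and the boundary edges of $\mathcal P'$, restricted to the rows and columns of free nodes. The probability in question is
$$\frac{\det\Lambda_0}{\det(\Lambda_0+\Lambda_1)}\ge\exp\big(-\operatorname{tr}(\Lambda_0^{-1}\Lambda_1)\big).$$

Let $f$ be a scalar signal vanishing on $R$, and let $u$ be free. Since $f$ vanishes somewhere in the cluster of $u$, its squared deviations from its mean on that cluster sum to at least $f_u^2/2$. The spectral gap gives $f^T\Lambda_0f\ge\rho f_u^2/2$, and therefore $(\Lambda_0^{-1})_{uu}\le2/\rho$.

The matrix $\Lambda_0^{-1}$ is block diagonal over the clusters of $\mathcal P'$, whereas the off-diagonal entries of $\Lambda_1$ join different clusters. Only diagonal entries thus contribute to the trace. By Lemma 8,
$$\operatorname{tr}(\Lambda_0^{-1}\Lambda_1)\le2W/\rho\le64s.$$

*Step 2: few questions about types suffice to recover the trace.*

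Fix $J\subseteq\mathcal M$ with $|J|\le b$, and consider the $N_J$ chosen partitions with $B\cap\mathcal M=J$. Run Wilson's algorithm from the nodes of $J$ only, in a fixed order, with its steps driven by a random sequence $\omega$. Whenever the procedure meets a node for the first time, it asks for the type of that node. Every visited node lies in $B$ or ends one of the walks, so at most $2b$ questions are asked.

Map each node of $J$ to the node of $R$ in its tree, and map each other training node, which is good, to itself. Output the partition of $\mathcal M$ that groups two nodes when their images coincide, or are both good and in the same cluster of $\mathcal P$. If the answers come from $\mathcal P'$, Step 1 shows that the output is the trace of $\mathcal P'$ with probability at least $e^{-64s}$.

For fixed $\omega$, the output is determined by at most $2b$ ternary answers, so it takes at most $9^b$ values. Taking expectations gives $N_Je^{-64s}\le9^b$.

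Finally, $64s\le2b$, and there are at most $\binom{M+b}b\le(e(1+M/b))^b$ sets $J$. Hence
$$\log N\le b\big(\log(1+M/b)+3+\log9\big)\le9H(b).\qquad∎$$

The lower bounds use *hub graphs*, defined for $M\ge16$. Such a graph has one or two unobserved *hubs*, possibly joined by an edge. At most $M/4$ training nodes are *satellites*, which are adjacent only to hubs. The other training nodes are *anchors*. They are divided as evenly as possible among the hubs, and each is joined to its hub with weight $\max\{K,\rho\}$. Every hub has at least $M/4$ anchors.

**Lemma 10.** *Partition a hub graph so that each hub forms a cluster with its anchors and with some satellites joined to it with weight at least $\rho$. Let the other satellites be singletons, and suppose there are at most $k$ clusters. Let $\alpha_i$ and $\beta_i$ be the interior and boundary weights at satellite $i$, and let $\beta$ be the total boundary weight. The partition is admissible if*
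$$\Big(M\sum_i(L\beta_i-\alpha_i)_+^2\Big)^{1/2}+4L\beta\le K.\tag{6}$$

*Proof.* A star with weights at least $\rho$ has spectral gap at least $\rho$, so it remains to check (3).

Let $h$ be the largest norm of $z$ at a hub, and let $V$ be the variation of $z$ on the anchor edges. Each hub has an anchor $j$ with $\|z_j\|\le2\|z\|_{\mathcal M}$, so $h\le2\|z\|_{\mathcal M}+V/K$.

By the triangle inequality, the edges at satellite $i$ contribute to $L\|z\|_\partial-\|z\|_{\mathcal I}$ at most
$$L\beta_i(\|z_i\|+h)-\min\{\alpha_i,L\beta_i\}(\|z_i\|-h)\le(L\beta_i-\alpha_i)_+\|z_i\|+2L\beta_ih.$$
An edge between the hubs contributes at most $2Lh$ times its weight, and the anchor edges contribute $-V$. Summing, and using Cauchy–Schwarz, (6) and $2L\beta\le K$, gives (3). ∎

### 7.2 Proof of Theorem 1

We treat the largest noise terms separately, as in [14]. Let $T_m^2$ be the sum of the $m$ largest values of $\|\varepsilon_i\|^2$. For $s\ge1$, put $T=T_m$ with $m=\min\{\lceil s\rceil,M\}$. For $s<1$, put $T=\sqrt s\,T_1$. All noise vectors other than the $m$ largest have norm at most $T_m/\sqrt m$. In every case, therefore,
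$$\langle\varepsilon,y\rangle\le T\big(\|y\|_2+\|y\|_1/\sqrt s\big)\quad\text{for all }y.\tag{7}$$

By (1), Assumption 2 and independence, Lemma 6 applies to any orthogonal projection of $\varepsilon$. A union bound over $m$-subsets shows that, with probability at least $1-e^{-t}$,
$$T_m^2\le U\big(2md+4m\log(eM/m)+4t\big).$$
Consider the cases $s<1$, $1\le s\le M$ and $s>M$, using $s\le m\le2s$ in the second. With probability at least $1-2e^{-t}$ we obtain
$$\|\Pi\varepsilon\|_2^2\le U(2dk+4t),\qquad T^2\le U\big(12ds+8H(s)+4t\big).$$

Set $a=\mu\eta/(9\kappa)$ and $t=Ma^2/(32U)$. On this event, the condition on $\eta$ gives
$$(\|\Pi\varepsilon\|_2+T)^2\le24U(dk+ds+H(s))+16Ut\le Ma^2.$$
Apply (7) to $y=z-\Pi z$, and use Lemma 5 and $\rho\sqrt{sM}=\kappa$. For every $z$,
$$\frac{\langle\varepsilon,z\rangle}M\le a\|z\|_{\mathcal M}+\frac{2a}\kappa\|z\|_{\mathcal I}.\tag{8}$$

Now let $z=\hat w-\bar w$. Optimality in (2) gives
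$$\langle\nabla\widehat E(\hat w),z\rangle\le\lambda(\|\bar w\|_{\rm TV}-\|\hat w\|_{\rm TV})\le\lambda(\|z\|_\partial-\|z\|_{\mathcal I}).$$
By Assumption 2, the left side is at least $\mu\|z\|_{\mathcal M}^2-\langle\varepsilon,z\rangle/M$. Insert (3) and (8), noting that $\lambda g=4a$ and $\lambda(1-1/L)=4a/\kappa$. This yields
$$\mu\|z\|_{\mathcal M}^2+\frac{2a}\kappa\|z\|_{\mathcal I}\le5a\|z\|_{\mathcal M}.$$
Hence $\|z\|_{\mathcal M}\le5a/\mu$ and $\|z\|_{\mathcal I}\le25\kappa a/(8\mu)$. A second use of (3) gives
$$\|z\|_{\rm TV}\le\Big(5\big(1-\tfrac1L\big)+\tfrac{25}8\big(1+\tfrac1L\big)\Big)\frac{\kappa a}\mu<\frac{9\kappa a}\mu=\eta.$$
Since $t=M\mu^2\eta^2/(2592U\kappa^2)$, the theorem follows. ∎

### 7.3 Proof of Theorem 2

We integrate the square root of the likelihood ratio, a standard device in density estimation (see [15]). Let $\ell(z)=M(\widehat E(\bar w)-\widehat E(\bar w+z))$, so that $\mathrm Ee^{\ell(z)}=1$. Strong concavity gives $\ell(z/2)\ge\ell(z)/2+\mu\|z\|_2^2/8$. Hence
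$$\mathrm Ee^{\ell(z)/2}\le e^{-\mu\|z\|_2^2/8}.\tag{9}$$

Each trace determines an affine space $\mathcal A$ of dimension $p\le dk$. It consists of the restrictions to $\mathcal M$ of $w-\bar w$, with $w$ constant on each part of the trace. Define
$$Z_{\mathcal A}=\Big(\frac\mu{16\pi}\Big)^{p/2}\int_{\mathcal A}\exp\Big(\frac{\ell(z)}2+\frac{\mu\|z\|_2^2}{16}\Big)\,dz.$$
By (9), $\mathrm EZ_{\mathcal A}\le1$. With probability at least $1-e^{-t}$, all $N$ of these variables are thus at most $Ne^t$.

The error $z^*=\hat w^{\rm ML}-\bar w$ maximizes $\ell$ on one such space $\mathcal A$, and $\ell(z^*)\ge\ell(0)=0$. For $v$ parallel to $\mathcal A$,
$$\ell(z^*+v)\ge-U\|v\|_2^2/2,\qquad\|z^*+v\|_2^2\ge\|z^*\|_2^2+2\langle z^*,v\rangle.$$
By the symmetry $v\mapsto-v$, the linear term can only increase the resulting Gaussian integral. Therefore
$$Z_{\mathcal A}\ge\Big(\frac\mu{4U}\Big)^{p/2}e^{\mu\|z^*\|_2^2/16},$$
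and on the event above,
$$\frac{\mu\|z^*\|_2^2}{16}\le\frac{dk}2\log\frac{4U}\mu+\log N+t.$$
Lemma 9 bounds $\log N$. Since $z^*$ is constant on the cells of two admissible partitions, Lemma 7 gives $\|z^*\|_{\rm TV}\le2\kappa\|z^*\|_2/\sqrt M$. ∎

### 7.4 Proof of Theorem 3

By rescaling, take $\mu=1$, and write $z=\hat w-\bar w$. We give a separate hub graph for each part of the rate. The theorem follows by choosing the graph for the largest part.

**The terms $dk+t$.** Take one hub and $n=k-1$ singleton satellites, each attached with weight $b=g/(3\sqrt{nM})$. Condition (6) holds because $n\le M/4$.

Draw the satellite parameters independently from $\mathcal N(0,I)$ and set all other parameters to zero. The satellite parameters have independent posteriors $\mathcal N(\mathbf t_i/2,I/2)$, and
$$\|z\|_{\rm TV}\ge b\sum_i\|\hat w_i-\hat w_{\rm hub}-\bar w_i\|.$$
Anderson's inequality states that shifting a centred Gaussian cannot increase its mass on a symmetric convex set. So the error stochastically dominates $bS/\sqrt2$, where $S$ is the sum of the norms of $n$ independent $\mathcal N(0,I)$ vectors.

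We have $\mathrm ES\ge n\sqrt{2d/\pi}$ and $\mathrm ES^2\le n^2d$. The Paley–Zygmund inequality gives
$$\mathrm P\{S\ge n\sqrt{d/(2\pi)}\}\ge1/(2\pi)>e^{-2}.$$
Summing first coordinates gives, for $t\ge2$,
$$\mathrm P\{S\ge\sqrt{nt}/2\}\ge\mathrm P\{|\mathcal N(0,1)|\ge\sqrt t/2\}\ge\sqrt{2/\pi}\,e^{-1-t/4}>e^{-t}.$$
Using the larger of the two thresholds, the error is $\gtrsim\kappa\sqrt{(dk+t)/M}$ with probability above $e^{-t}$. This holds under the prior, and hence for some $\bar w$.

**The term $H(\lfloor cs\rfloor)$.** Let $c_0=(L-1)^2/(25L^4)\le1/400$, and suppose $m=\lfloor c_0s\rfloor\ge1$. Put $q=\lfloor\sqrt{M/m}\rfloor\ge20$. Take two hubs and $m$ groups of $q$ satellites, so that there are $mq\le\sqrt{mM}\le M/4$ satellites. Join each satellite to hub 1 with weight $L\rho$ and to hub 2 with weight $\rho$.

Select one satellite from each group, uniformly and independently. Assign the selected satellites to cluster 2 and the others to cluster 1. Only selected satellites contribute to the sum in (6), so its left side is at most $5L^2\rho\sqrt{mM}\le K$. Let $\bar w$ be zero on cluster 1 and $\Delta e_1$ on cluster 2, where $\Delta^2=\log(1+q/4)$.

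In each group, guess that the selected satellite is the one with the largest first coordinate of $\hat w$. Let $R_1,\dots,R_q$ be the likelihood ratios of the $q$ possibilities against pure noise in that group. Under pure noise, each has mean 1 and variance $q/4$. Any guess is therefore correct with probability at most
$$\frac1q\,\mathrm E\max_jR_j\le\frac{1+\sqrt{q\cdot q/4}}q\le\frac34.$$
The number of wrong guesses is at most $m$ and has mean at least $m/4$. So it is at least $m/8$ with probability at least $1/7>e^{-2}$.

A wrong guess yields two satellites in the group with $\|z_i-z_j\|\ge\Delta$. Their edges to hub 1 contribute at least $L\rho\Delta$ to the error. Since $m\ge c_0s/2$, on this event
$$\|z\|_{\rm TV}\ge L\rho\Delta m/8\gtrsim\kappa\sqrt{H(m)/M}.$$
This proves (a).

**The terms $ds+H(s)$ for nLasso.** Put $D=d+\log(2+M/s)$, so that $ds+H(s)=sD$. We may assume $sD\ge C_1d$ for a large constant $C_1=C_1(L)$, since otherwise the first construction suffices. In particular, $s\ge1/M$.

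Join two hubs with weight $\beta=g/4$. Attach $\nu=\lfloor M/8\rfloor$ pairs of satellites to hub 1 with weight $\rho$, all in cluster 1. Then (6) holds. Let $\bar w$ be zero on cluster 1 and $\Delta e_1$ on cluster 2, with $\beta\Delta\ge\kappa\sqrt{sD/M}$.

Let $m=\min\{\lceil s\rceil,\nu\}\ge s/16$, and form $m$ disjoint groups of $q=\lfloor\nu/m\rfloor$ pairs. We have $q\ge M/(64\max\{s,1\})$. Together with $1/M\le s\le M$, this gives $M/s\le(64q)^2$, so $D$ is at most an absolute multiple of $d+\log q$.

The median of the largest norm among $q$ independent $\mathcal N(0,2I)$ vectors is at least an absolute multiple of $\sqrt{d+\log q}$. To see this, consider one vector and, separately, the $q$ first coordinates. Hence, with $\tau=c_1\sqrt D$ for an absolute constant $c_1>0$, each group contains a pair with $\|\varepsilon_i-\varepsilon_j\|\ge3\tau$ with probability at least $1/2$.

Write $\varepsilon^{(l)}$ and $z^{(l)}$ for means over the $M_l\ge M/4$ training nodes of cluster $l$. By independence of the groups and Markov's inequality, with probability at least $1/4$ both of the following hold:

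- at least $m/2$ groups contain such a pair;
- $\|\varepsilon^{(1)}-\varepsilon^{(2)}\|\le\sqrt{32d/M}$.

On this event we bound the error for all $\lambda$ at once.

Suppose first that $M\lambda\rho\le\tau$. The optimality condition at a satellite gives $\|z_i-\varepsilon_i\|\le\tau$. Each of the pairs above then has $\|z_i-z_j\|\ge\tau$, and
$$\|z\|_{\rm TV}\ge\rho\tau m/2\ge\rho s\tau/32.$$

Suppose next that $M\lambda\rho>\tau$. If the hubs receive equal estimates, the error is at least $\beta\Delta$. Otherwise, sum the optimality conditions over each cluster. The interior edges cancel, and for a unit vector $u$,
$$z^{(1)}-z^{(2)}=\varepsilon^{(1)}-\varepsilon^{(2)}-M\lambda\beta\,(M_1^{-1}+M_2^{-1})\,u.$$
Since $s\le M$, we have $M_l\rho\ge\kappa/4\ge\beta$. The triangle inequality through the hubs therefore gives
$$\|z\|_{\rm TV}\ge\beta\|z^{(1)}-z^{(2)}\|\ge4\lambda\beta^2-\beta\sqrt{32d/M}\ge\frac{g^2}{4\kappa^2}\rho s\tau-g\sqrt{2d/M}.$$

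Finally, $\rho s\tau=c_1\kappa\sqrt{sD/M}$. For $C_1$ large enough, the subtracted term is at most half of the first. In all cases the error is $\gtrsim\kappa\sqrt{sD/M}$, which proves (b). ∎

### 7.5 Proof of Theorem 4

**(a)** Let $f$ be the objective in (2), and put $R=\eta/g$ and $x=\mu R\sqrt M/4$.

For clustered $u$ with $\|u\|_2=1$ and $0\le\theta\le r\sqrt{M_0}$, identity (1) and Assumption 4 give $\mathrm Ee^{\theta\langle\varepsilon,u\rangle}\le e^{U\theta^2/2}$. The value $\theta=x/(2U)$ is in this range. A Chernoff bound over a $1/2$-net of the unit sphere, with at most $5^{dk}$ points, yields
$$\mathrm P\{\|\Pi\varepsilon\|_2\ge x\}\le5^{dk}e^{-x^2/(8U)}.$$
This is the first term in the theorem. From now on, assume $\|\Pi\varepsilon\|_2<x$ and $\Gamma<\gamma\mu\rho M\eta/(8\kappa g)$.

We first minimize $f$ over clustered signals. A clustered $u$ with $\|u\|_{\mathcal M}\le R$ has $\|u_i\|\le r$ everywhere, and $\|u\|_{\rm TV}\le g\|u\|_{\mathcal M}$ by (3). If $\|u\|_{\mathcal M}=R$, then
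$$f(\bar w+u)-f(\bar w)\ge\frac{\mu R^2}2-\frac{\|\Pi\varepsilon\|_2R}{\sqrt M}-\lambda gR>0.$$
The function $f$ is convex, and strictly convex on this ball of clustered signals. It therefore has a unique minimizer $v$ among clustered signals, and $\|v-\bar w\|_{\mathcal M}<R$. In particular, $\|v-\bar w\|_{\rm TV}<\eta$.

It remains to show that $v$ is the only solution of (2). For any signal $w$, put $y=w-\Pi w$. Optimality of $v$ among clustered signals gives
$$\langle\nabla\widehat E(v),\Pi w-v\rangle+\lambda(\|\Pi w\|_\partial-\|v\|_\partial)\ge0.$$
Combining this with the convexity of $\widehat E$ and the triangle inequality,
$$f(w)-f(v)\ge-\frac\Gamma M\|y\|_1+\lambda(\|y\|_{\mathcal I}-\|y\|_\partial).$$

By Lemma 5, $K\|y\|_{\mathcal M}\le(L-1)(1-\gamma)\|y\|_{\mathcal I}$. Then (3) gives $\|y\|_{\mathcal I}-\|y\|_\partial\ge\gamma(g/\kappa)\|y\|_{\mathcal I}$. Using Lemma 5 also for $\|y\|_1$,
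$$f(w)-f(v)\ge\Big(\frac{\gamma\mu\eta}{4\kappa g}-\frac{2\Gamma}{\rho M}\Big)\|w\|_{\mathcal I}.$$
The coefficient is positive and the clusters are connected. Hence $f(w)>f(v)$ for every $w$ that is not clustered, which proves (a).

**(b)** Take two hubs and one satellite, joined to each hub with weight $\rho$. Whichever cluster receives the satellite, the left side of (6) equals $(L-1)\rho\sqrt M+4L\rho$. This is at most $K$ by hypothesis, so both partitions are admissible.

Let the features of each hub's anchors cycle through $e_1,\dots,e_d$, and give the satellite the feature $e_1$. Assumption 4 holds for both partitions, with constants independent of the signal. The law of $\Gamma$ is also independent of the signal.

Give the clusters the values $0$ and $\Delta e_2$. The two placements of the satellite produce the same distribution of the data, but the two signals are at TV distance $2\rho\Delta$. For one of them, any estimator has error at least $\rho\Delta$ with probability at least $1/2$. Take $\Delta=\eta/\rho$. ∎
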